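# A Sharp Analysis for Finite Posterior Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging Bayesian predictive densities over sample sizes is the standard way to turn a regret bound into a risk bound. For a dictionary of $M$ arbitrary densities, the progressive mixture rule averages all $n+1$ predictives and attains the minimax Kullback–Leibler (KL) risk $\rho/n$, where $\rho=\log M$. We determine how many of these predictives are needed. For every $n\ge\rho$, the smallest number of fixed sample sizes whose predictives can be averaged to risk $O(\rho/n)$ is
$$\Theta\left(\sqrt{\frac{\rho}{\log\rho}}+\frac{\rho^2}{n\log^2\rho}\right).$$
Thus $\Theta(\sqrt{\log M/\log\log M})$ posteriors are necessary and sufficient once $n\ge\rho^{3/2}$, however large $n$ is. In that range we also find the optimal risk with $k\ge2$ posteriors:
$$\Theta\left(\frac{\rho}{n}\left(1+\frac1k\sqrt{\frac{\rho}{\log k}}\right)\right).$$
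The upper bounds use equal spacing and equal weights. They hold for every well-specified Bayesian model with regret at most $\rho$, with no condition on density ratios. The lower bounds hold for any fixed sample sizes, even if the weights are chosen with knowledge of the data and the true density.

**Keywords:** Finite posterior averaging, Progressive mixture rule, Individual risk, Online-to-batch conversion.

## 1 Introduction

Averaging over time is a basic tool in density estimation. Barron (1987) observed that the cumulative KL risk of a Bayesian predictor is easy to bound, and that convexity transfers the bound to the average of its predictive densities. The resulting estimator is the progressive mixture rule (Catoni, 1997; Yang and Barron, 1999). For $M$ densities that include the truth, its risk is at most $\log M/(n+1)$, even when their supports differ.

This estimator combines one posterior for every prefix of the sample, whereas Bayesian practice uses only the last posterior. Grünwald and Kotłowski (2011) posed the open problem of passing from cumulative bounds to bounds at an individual sample size. For bounded, Lipschitz, strongly convex losses, Høgsgaard et al. (2026) recently showed that exponential weights at a large enough constant temperature need no averaging. Their assumptions exclude the logarithmic loss with arbitrary densities.

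This paper studies the quantitative question for the logarithmic loss: *how many posteriors must be averaged to keep the rate of the progressive mixture rule?* We call the average of $k$ equally spaced predictives Finite Posterior Averaging (FPA). The classical argument gives risk $\rho/k$ for $k$ predictives, so it certifies the optimal rate only when $k$ is proportional to $n$. Tables 1 and 2 show that far fewer suffice.

**Table 1.** KL risk for $M$ densities under the uniform prior, with $\rho=\log M$ and $n\ge\rho^{3/2}$.

| Estimator | Posteriors | Worst-case risk |
|---|---|---|
| Progressive mixture | $n+1$ | at most $\rho/(n+1)$ (Yang and Barron, 1999) |
| Uniform average, classical argument | $k$ | at most $\rho/k$ |
| FPA | $2$ | $\Theta(\rho^{3/2}/n)$ (Corollary 1) |
| FPA, and the best rule with $k$ fixed times | $k\ge2$ | $\Theta\big(\frac\rho n+\frac{\rho^{3/2}}{nk\sqrt{\log k}}\big)$ (Corollary 1) |

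**Table 2.** Number of posteriors needed for risk $O(\rho/n)$.

| Sample size | Classical argument | Corollary 2 |
|---|---|---|
| $n\ge(\rho/\log\rho)^{3/2}$ | $O(n)$ | $\Theta(\sqrt{\rho/\log\rho})$ |
| $\rho\le n\le(\rho/\log\rho)^{3/2}$ | $O(n)$ | $\Theta(\rho^2/(n\log^2\rho))$ |

The analysis faces two difficulties. First, a cumulative bound allows all of the risk to fall on the $k$ selected times. Second, posterior contraction controls the Hellinger distance, but a predictive that is close in this distance can still assign exponentially small density to a set of non-negligible probability.

We address both through the symmetry of the posterior in the observations. The early predictives identify a set that they all underestimate, and we show that its expected mass is $O(\rho/(n\log k))$. On this set, a centered version of the later risk satisfies an exact difference equation in the sample size. The equation bounds its total variation, so its average over $k$ times is close to its average over all times.

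### 1.1 Contributions

- We bound the risk of FPA for every number of posteriors, assuming only that the model is well specified and has bounded regret (Theorem 1).
- For any $k$ fixed times, we construct a finite dictionary on which the whole convex hull of the corresponding predictives has large KL error (Theorem 2).
- We obtain the sharp risk for every $k\ge2$ when $n\ge\rho^{3/2}$, and the sharp number of posteriors for every $n\ge\rho$ (Corollaries 1 and 2).

## 2 Related Work

**Progressive mixtures.** The rule was developed by Barron (1987), Catoni (1997), and Yang and Barron (1999), and extended to other losses by Juditsky et al. (2008). Audibert (2007) showed that it can have poor deviations, and van der Hoeven et al. (2023) gave a modification with high-probability guarantees. The work closest to our setting is Compton et al. (2026). They find the optimal high-probability rates for arbitrary dictionaries, and show that the last posterior has suboptimal tails already for two densities. We study expected risk as a function of the number of posteriors. We know of no earlier result on this trade-off.

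**Individual risk.** Hellinger bounds at a fixed sample size are classical (Ghosal et al., 2000; Zhang, 2006), and Lemma 1(ii) is an estimate of this kind. Another aspect of the problem of Grünwald and Kotłowski (2011) is the extra $\log n$ factor in parametric models. Mourtada and Gaïffas (2022) remove it in several models by using a different estimator. The result of Høgsgaard et al. (2026) answers a question of Lecué and Mendelson (2013) on unaveraged exponential weights.

**Combining few predictors.** Averages of spaced checkpoints are used in neural network training (Kaddour, 2022). For nonsmooth gradient descent with standard step sizes, Harvey et al. (2019) showed that a suffix average needs a constant fraction of the iterates to be optimal. In PAC learning, Simon (2015), Hanneke (2016), and Aden-Ali et al. (2024) analyze majority votes by conditioning on the error region of one voter. We borrow this conditioning idea. Under the logarithmic loss we must also control the size of the errors on that region.

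## 3 Problem Setup

Let $\{p_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure, and let $\pi$ be a prior. For $x^t=(x_1,\dots,x_t)$, the marginal density is
$$Q(x^t)=\int\prod_{i=1}^tp_\theta(x_i)\,\pi(d\theta).$$
Let $\pi_t$ be the posterior after $X^t$. The predictive density is
$$q_t(x)=\int p_\theta(x)\,\pi_t(d\theta)=\frac{Q(X^t,x)}{Q(X^t)}.$$

**Assumption 1 (Well-specified model).** The observations are i.i.d. from a law $P$ with density $p=p_{\theta^\star}$, where $\theta^\star\in\Theta$.

**Assumption 2 (Bounded regret).** For some $\rho\ge1$, we have $\prod_{i\le t}p_\theta(x_i)\le e^\rho Q(x^t)$ for all $\theta$, all $t\le n+1$, and all $x^t$.

For the uniform prior on any $M\ge3$ densities, Assumption 2 holds with $\rho=\log M$.

Estimators use $X_1,\dots,X_n$. The draw $X_{n+1}$ appears only in the analysis. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\|\cdot\|_r$ is the $L^r$ norm over the sample. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ refer to universal constants.

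### 3.1 Progressive Mixture and FPA

**Progressive mixture.** This estimator is $\frac1{n+1}\sum_{t=0}^nq_t$.

**FPA.** For $2\le k\le n/2$, set
$$b=\left\lfloor\frac n{2k}\right\rfloor,\qquad t_j=n-(k-j)b,\qquad \bar q=\frac1k\sum_{j=1}^kq_{t_j}.$$
We call $t_1,\dots,t_k$ the checkpoints. They lie in $[n/2,n]$, and $b\ge n/(4k)$. For $k\ge4$ we put $h=\lfloor k/4\rfloor$, so that
$$h\ge k/7,\qquad hb\ge n/28.\tag{1}$$

### 3.2 Basic Properties

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Every density $q$ satisfies
$$\mathrm{KL}(p\|q)\le CH^2(p,q)+\int_{\{q<p/32\}}p\log\frac pq,\qquad P(q<p/4)\le4H^2(p,q).\tag{2}$$
We use the following notation:
$$L_t=\log\frac{\prod_{i\le t}p(X_i)}{Q(X^t)},\qquad \ell_t=\log\frac p{q_t},\qquad K_t=\mathrm{KL}(p\|q_t),\qquad Z=\rho+\max_{0\le t\le n+1}(-L_t).$$
Thus $L_0=0$ and $L_{t+1}-L_t=\ell_t(X_{t+1})$. Let $d(\theta)=-\log\int\sqrt{pp_\theta}$, and let $D(x^t)$ be the posterior mean of $d$ given $x^t$.

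**Lemma 1.** Under Assumptions 1 and 2:

(i) $\Pr(Z>\rho+u)\le e^{-u}$ for $u\ge0$. Also $|L_t|\le Z$ for $t\le n+1$, and $\ell_t\le Z$ for $t\le n$.

(ii) $\mathbb Ee^{tD(X^t)}\le e^\rho$ for $1\le t\le n+1$. For $n/2\le t\le n$,
$$\|H^2(p,q_t)\|_4\lesssim\rho/n,\qquad \|K_t\|_2\lesssim\rho^2/n.$$

(iii) $\mathbb E[\sum_{t=s}^nK_t\mid X^s]\le\rho-L_s\le Z$ for $s\le n$, and $\|\sum_{t=0}^nK_t\|_2\lesssim\rho$.

Eq. (2) and Lemma 1 are proved in Appendix A. Part (iii) with $s=0$, together with convexity, gives the first two rows of Table 1.

## 4 Risk Bound under Bounded Regret

Assumptions 1 and 2 are in force throughout this section. The proofs are in Appendix B.

### 4.1 The Underestimated Set

The first lemma tests the predictive at the end of a block against the regret accumulated inside the block.

**Lemma 2.** Let $n/2\le s<t\le n$. Let $\varphi$ be a function determined by $X^s$, with values in a fixed compact subset of $(0,\infty)$. Then
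$$\mathbb E\int p\left(\log\varphi+1-\varphi\min\left\{\frac{q_t}p,4\right\}\right)\le\frac{\mathbb E[L_t-L_s]}{t-s}+\frac{4\rho}n.$$

Choosing the test functions by a follow-the-leader rule confines the excess risk to a small set.

**Proposition 1.** Let $4\le k\le n/2$. There is a set $B$ determined by $X^{t_{2h}}$ whose mass $\beta=P(B)$ satisfies
$$\|\beta\|_2\lesssim\frac\rho n,\qquad \mathbb E\beta\lesssim\frac\rho{n\log k},$$
and for which
$$\mathbb E\,\mathrm{KL}(p\|\bar q)\lesssim\frac\rho n+\mathbb E\int_Bp\,\Big(\min_{1\le j\le k}\ell_{t_j}\Big)_+.$$

### 4.2 Risk between Checkpoints

The next lemma is the central step. After centering, the risk on a previously determined set has small total variation in time.

**Lemma 3.** Let $n/2\le s\le n$. Let $B$ be a set determined by $X^s$, with $\beta=P(B)$ and $\|\beta\|_2\lesssim\rho/n$. For $s\le t\le n$, define
$$G_t=\mathbb E\int_Bp\,(\ell_t)_+,\qquad a_t=\mathbb E\left[\int_Bp\,\ell_t-\beta K_t\right],\qquad V=\rho\sqrt{\frac{\mathbb E\beta}n}.$$
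Then
$$G_t\le a_t+\mathbb E[\beta K_t]+C\rho/n,\qquad a_t\le\mathbb EK_t+C\rho/n.\tag{3}$$
Moreover, with $t$ ranging over $s+n/28\le t\le n$,
$$\max_t|a_t|+\sum_t|a_t-a_{t-1}|\lesssim V.\tag{4}$$

When $n\ge\rho^2$, the centering term $\mathbb E[\beta K_t]$ is $O(\rho/n)$. For smaller samples we need one more fact: a prediction made shortly before a checkpoint has a fair chance of surviving until that checkpoint.

**Lemma 4.** Let $X\sim P$ be independent of the sample, and let $t,\sigma\ge0$ be integers with $t+\sigma\le n$. On the event $\sigma D(X^t,X)\le\frac14\log k$,
$$\Pr\big(\ell_{t+\sigma}(X)\le\ell_t(X)+\log(32k)\mid X^t,X\big)\ge\frac1{8\sqrt k}.$$

**Theorem 1.** For every $2\le k\le n/2$, FPA satisfies
$$\mathbb E\,\mathrm{KL}(p\|\bar q)\lesssim\frac\rho n\left(1+\frac1k\sqrt{\frac\rho{\log k}}+\frac{\rho^2}{nk\log^2k}\right).$$

**Remark 1.** The model may be infinite and its densities may have different supports. For a given $k$, the estimator does not use the value of $\rho$.

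## 5 Lower Bound and Number of Posteriors

We now allow arbitrary checkpoints and arbitrary weights. The proofs are in Appendix C.

**Theorem 2.** Let $M\ge8$, $\rho=\log M$, $n\ge\rho$, and $k\ge2$. Fix $\tau_1,\dots,\tau_k\in\{0,\dots,n\}$, not necessarily distinct. There are $M$ distinct distributions on a finite alphabet, one of which is $p$, such that under the uniform prior
$$\mathbb E\inf_{q\in\operatorname{conv}\{q_{\tau_1},\dots,q_{\tau_k}\}}\mathrm{KL}(p\|q)\gtrsim\frac\rho n\left(1+\frac1k\sqrt{\frac\rho{\log k}}+\frac{\rho^2}{nk\log k\,\log\rho}\right).$$

**Remark 2.** The construction explains the shape of the bound. About $m\asymp\rho/\log k$ rare symbols occur in the sample, and their count fluctuates by about $\sqrt m$. The dictionary spends regret $\rho/k$ near each checkpoint, spread over this range of counts. Each unseen rare symbol is then underestimated by a factor $\exp(-\Omega(\rho/(k\sqrt m)))$ at all checkpoints simultaneously. These symbols have mass of order $m/n$, which gives the second term. For the third term, the dictionary also tracks the number of other observations, which narrows the range that must be covered.

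Let $\mathcal R_k(M,n)$ be the smallest worst-case risk of a rule that fixes at most $k$ times in advance and returns a convex combination of the corresponding predictives. The worst case is over dictionaries of size $M$ with the uniform prior, and over $p$ in the dictionary. The times may depend on $M$ and $n$. The weights may also depend on the dictionary and the data.

**Corollary 1.** For $M\ge8$, $n\ge\rho^{3/2}$, and $2\le k\le n/2$,
$$\mathcal R_k(M,n)\asymp\frac\rho n\left(1+\frac1k\sqrt{\frac\rho{\log k}}\right),$$
and FPA attains this rate.

**Corollary 2.** For $M\ge8$ and $n\ge\rho$, put
$$k^\star=\sqrt{\frac\rho{\log\rho}}+\frac{\rho^2}{n\log^2\rho}.$$
An equally weighted average of at most $2\lceil k^\star\rceil$ predictives has risk $O(\rho/n)$. Conversely, for every $R>0$, the bound $\mathcal R_k(M,n)\le R\rho/n$ forces $k\gtrsim k^\star/R$.

**Remark 3.** No number of posteriors bounded independently of $M$ attains the minimax rate. This separates the logarithmic loss from the bounded losses of Høgsgaard et al. (2026), where one set of exponential weights suffices.

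## 6 Conclusions

We determined, up to constants, how many posteriors the progressive mixture rule needs at every sample size $n\ge\log M$. Once $n\ge(\log M)^{3/2}$, the answer is $\sqrt{\log M/\log\log M}$. In that range, equal spacing with equal weights is optimal for every budget $2\le k\le n/2$.

**Limitation.** The results concern expected risk in well-specified models, and they do not address the extra $\log n$ factor in parametric rates. The lower bound requires fixed checkpoints: a predictive taken at a uniformly random time has risk at most $\rho/(n+1)$ on average over that choice. Finally, when $n<\rho^{3/2}$ and $k<\rho$, the last terms of Theorems 1 and 2 differ by a factor $\log\rho/\log k$. This gap does not affect either corollary.

## Appendix A. Proof of Some Basic Properties

### A.1 Proof of Eq. (2)

Write $\mathrm{KL}(p\|q)=\int(p\log(p/q)-p+q)$. The integrand is nonnegative. For $u\ge1/32$ we have $u-1-\log u\le C(\sqrt u-1)^2$, which handles the set $\{q\ge p/32\}$. On the complement, the integrand is at most $p\log(p/q)$. The second claim holds because $(\sqrt p-\sqrt q)^2\ge p/4$ when $q<p/4$. ∎

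### A.2 Proof of Lemma 1

(i) The process $e^{-L_t}$ is a nonnegative supermartingale starting at 1, so Ville's inequality gives the tail bound. Assumption 2 gives $L_t\le\rho$. Applied to $(X^t,x)$, it gives $\ell_t(x)\le\rho-L_t$. The remaining claims follow.

(ii) Write $p^{(t)}$ and $p_\theta^{(t)}$ for the product densities. Given $X^t$, draw $\vartheta$ from $\pi_t$. Assumption 2, applied to both $\theta$ and $\theta^\star$, gives $Q\ge e^{-\rho}(p^{(t)}p_\theta^{(t)})^{1/2}$. Hence the joint density of $(\vartheta,X^t)$, relative to $\pi$ and the dominating measure, satisfies
$$\frac{p^{(t)}p_\theta^{(t)}}Q\le e^\rho\sqrt{p^{(t)}p_\theta^{(t)}}.\tag{5}$$
Integrating over $x^t$ shows that $\vartheta$ has density at most $e^{\rho-td(\theta)}$ relative to $\pi$. By Jensen's inequality,
$$\mathbb Ee^{tD(X^t)}\le\mathbb Ee^{td(\vartheta)}\le e^\rho.$$
Thus $\Pr(tD(X^t)>\rho+u)\le e^{-u}$.

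Since $H^2(p,p_\theta)\le2d(\theta)$, convexity gives $H^2(p,q_t)\le2D(X^t)$. This proves the Hellinger bound. Eq. (2) and part (i) give $K_t\lesssim ZH^2(p,q_t)$. Hölder's inequality and $\|Z\|_4\lesssim\rho$ then bound $\|K_t\|_2$.

(iii) We have
$$\mathbb E\Big[\sum_{t=s}^nK_t\,\Big|\,X^s\Big]=\mathbb E[L_{n+1}-L_s\mid X^s]\le\rho-L_s.$$
For the second moment we use the energy argument of Garsia (1973). The sum $\mathcal K=\sum_{t=0}^nK_t$ is at most $(n+1)Z$, so it is square integrable, and
$$\mathbb E\mathcal K^2\le2\sum_s\mathbb E\Big[K_s\sum_{t\ge s}K_t\Big]\le2\sum_s\mathbb E[K_s(\rho-L_s)]\le2\mathbb E[\mathcal KZ].$$
Therefore $\|\mathcal K\|_2\le2\|Z\|_2\lesssim\rho$. ∎

## Appendix B. Proof of the Risk Bound

### B.1 Proof of Lemma 2

Draw $\vartheta$ from $\pi_t$, and put $r_\theta=p_\theta/p$ on $\{p>0\}$. Let $Y_i=\log_+(r_\vartheta(X_i)/4)$. For every $r\ge0$,
$$\sqrt r\,\exp\left(\tfrac12\log_+(r/4)\right)=\max\{\sqrt r,\,r/2\}\le\frac{1+r}2.$$
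Since $\int p\,r_\theta\le1$, Eq. (5) gives $\mathbb E\exp(\frac12\sum_{i\le t}Y_i)\le e^\rho$. Hence $\sum_{i\le t}\mathbb EY_i\le2\rho$. The law of $(\vartheta,X^t)$ is invariant under permutations of the observations, so
$$\mathbb EY_i\le2\rho/t\le4\rho/n\qquad(i\le t).\tag{6}$$

Define $c_\theta=\int p\,\varphi\min\{r_\theta,4\}$ and
$$\Xi=-(L_t-L_s)+\sum_{i=s+1}^t\big(\log\varphi(X_i)-Y_i+1-c_\vartheta\big).$$
Bayes' rule reads $\pi_t(d\theta)=e^{L_t-L_s}\prod_{i=s+1}^tr_\theta(X_i)\,\pi_s(d\theta)$. Consequently,
$$\mathbb E[e^\Xi\mid X^s]=\int\big(c_\theta e^{1-c_\theta}\big)^{t-s}\,\pi_s(d\theta)\le1.$$
The variable $\Xi$ is integrable, so $\mathbb E\Xi\le0$. By concavity of the minimum,
$$\mathbb E[c_\vartheta\mid X^t]\le\int p\,\varphi\min\{q_t/p,4\}.$$
Substitute this and Eq. (6) into $\mathbb E\Xi\le0$, and divide by $t-s$. ∎

### B.2 Proof of Proposition 1

Use the first $h$ checkpoints to define
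$$U=\Big\{x:\ \frac1h\sum_{j=1}^hq_{t_j}(x)<\frac{p(x)}4\Big\}.$$
By Eq. (1), $\{\bar q<p/32\}\subseteq U$. Eq. (2), convexity of $H^2$, and Lemma 1 give
$$\|P(U)\|_2\lesssim\frac\rho n,\qquad \mathbb E\,\mathrm{KL}(p\|\bar q)\lesssim\frac\rho n+\mathbb E\int_Up\log_+\frac p{\bar q}.\tag{7}$$

For $1\le i\le h$, put
$$u_i=\min\{q_{t_{h+i}}/p,4\},\qquad T_0=4,\qquad T_i=T_{i-1}+u_i.$$
Let $\varphi_i=i/(2T_{i-1})$ on $U$, and $\varphi_i=1$ elsewhere. This function is determined by $X^{t_{h+i-1}}$ and takes values in $[1/8,h]$. Apply Lemma 2 to each block $(t_{h+i-1},t_{h+i}]$ and average over $i$. Since $\mathbb E[L_{t_{2h}}-L_{t_h}]\le\rho$,
$$\mathbb E\int p\cdot\frac1h\sum_{i=1}^h(\log\varphi_i+1-u_i\varphi_i)\le\frac\rho{hb}+\frac{4\rho}n\lesssim\frac\rho n.\tag{8}$$

The integral over $U^c$ is at least $-P(U)$, because $\int pu_i\le1$. On $U$, use $u_i/T_{i-1}\in[0,1]$ and the inequality $v/2\le\log(1+v)$ for $v\in[0,1]$. They give
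$$\sum_{i=1}^hu_i\varphi_i\le\sum_{i=1}^hi\log\frac{T_i}{T_{i-1}}=h\log T_h-\sum_{i=1}^h\log T_{i-1}.$$
Since $\log h!\ge h\log h-h$, it follows that on $U$,
$$\frac1h\sum_{i=1}^h(\log\varphi_i+1-u_i\varphi_i)\ge\log\frac h{2T_h}.$$
The function $F=\log(8h/T_h)$ is nonnegative, because $T_h\le4+4h$. It exceeds the last right-hand side by $\log16$. Eqs. (7) and (8) therefore yield
$$\mathbb E\int_UpF\lesssim\rho/n.\tag{9}$$

Set $B=\{x\in U:T_h(x)\le5\}$. On $B$ we have $F\ge\log(8h/5)\gtrsim\log k$. Thus Eqs. (7) and (9) give both bounds on $\beta$.

On $U\setminus B$ we have $\bar q/p\ge(T_h-4)/k\ge T_h/(5k)$, so $\log_+(p/\bar q)\le F+C$. On $B$ we have $\log_+(p/\bar q)\le\log k+(\min_j\ell_{t_j})_+$. Substitute these two bounds into Eq. (7), and use Eq. (9) and $\mathbb E\beta\,\log k\lesssim\rho/n$. ∎

### B.3 Proof of Lemma 3

Since $\log u\le2(\sqrt u-1)\le1+(\sqrt u-1)^2$,
$$\int_Bp\,(-\ell_t)_+\le\beta+H^2(p,q_t).$$
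Since $p\ell_t-p+q_t\ge0$, we also have $\int_Bp\ell_t\le K_t+\beta$. These two inequalities prove Eq. (3).

For $i>s$, let $\xi_i=\mathbf 1_B(X_i)-\beta$, and let $S_t=\sum_{i=s+1}^t\xi_i$. This is a martingale with $\mathbb ES_t^2\le(t-s)\mathbb E\beta$. Given $X^s$, both $L_t$ and $K_t$ are symmetric functions of the i.i.d. variables $X_{s+1},\dots,X_t$. Using $\mathbb E[L_t\xi_{t+1}]=0$ and then symmetry,
$$a_t=\mathbb E[\ell_t(X_{t+1})\xi_{t+1}]=\mathbb E[L_{t+1}\xi_{t+1}]=\frac{\mathbb E[L_{t+1}S_{t+1}]}{t+1-s}.$$
This identity is an analogue of Russo's (1981) formula for influences. For $t\ge s+n/28$, Cauchy–Schwarz gives
$$|a_t|\le\|Z\|_2\sqrt{\mathbb E\beta/(t+1-s)}\lesssim V.$$

For $t>s$, symmetry also gives $\mathbb E[L_{t+1}\xi_{t+1}]=\mathbb E[L_{t+1}\xi_t]$. Hence
$$a_t-a_{t-1}=\mathbb E[(L_{t+1}-L_t)\xi_t]=\mathbb E[K_t\xi_t]=\frac{\mathbb E[K_tS_t]}{t-s}.$$
Because $K_t\ge0$, Lemma 1(iii) and Doob's $L^2$ inequality give
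$$\sum_{s+n/28\le t\le n}|a_t-a_{t-1}|\le\frac{28}n\,\Big\|\sum_{t=0}^nK_t\Big\|_2\,\Big\|\max_{s\le t\le n}|S_t|\Big\|_2\lesssim\frac\rho n\sqrt{n\,\mathbb E\beta}=V.$$
This proves Eq. (4). ∎

### B.4 Proof of Lemma 4

Condition on $(X^t,X)$. Let $Y=(X_{t+1},\dots,X_{t+\sigma})$, and define
$$R_1=\frac{Q(X^t,X,Y)}{Q(X^t,X)\,p^{(\sigma)}(Y)},\qquad R_0=\frac{Q(X^t,Y)}{Q(X^t)\,p^{(\sigma)}(Y)}.$$
Both have mean at most 1. By symmetry of $Q$,
$$\ell_{t+\sigma}(X)-\ell_t(X)=\log(R_0/R_1).$$

Put $\alpha=k^{-1/4}$. Two applications of Jensen's inequality give
$$\mathbb E\sqrt{R_1}\ge\int e^{-\sigma d(\theta)}\,\pi(d\theta\mid X^t,X)\ge e^{-\sigma D(X^t,X)}\ge\alpha.$$
By Cauchy–Schwarz, $\mathbb E\sqrt{R_1}\le\alpha/2+\Pr(R_1\ge\alpha^2/4)^{1/2}$. Thus $\Pr(R_1\ge\alpha^2/4)\ge\alpha^2/4$. Markov's inequality gives $\Pr(R_0>8/\alpha^2)\le\alpha^2/8$. With probability at least $\alpha^2/8$, we therefore have $R_0/R_1\le32/\alpha^4=32k$. ∎

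### B.5 Proof of Theorem 1

**Step 1: one later checkpoint.** In the setting of Lemma 3,
$$\mathbb E[\beta K_t]\le\|\beta\|_2\|K_t\|_2\lesssim\rho^3/n^2.\tag{10}$$
Hence every $t$ with $s+n/28\le t\le n$ satisfies
$$G_t\lesssim\rho/n+V+\rho^3/n^2.\tag{11}$$

For $k\in\{2,3\}$, take $s=t_1$ and $B=\{q_{t_1}<p/4\}$. Then $\|\beta\|_2\lesssim\rho/n$ and $\{\bar q<p/32\}\subseteq B$. On $B$ we have $\log_+(p/\bar q)\le\log3+(\ell_{t_2})_+$. Since $t_2-t_1\ge n/12$, Eqs. (2) and (11) prove the theorem in this case.

From now on let $k\ge4$. Take $B$ from Proposition 1 and $s=t_{2h}$. Then
$$V\lesssim\frac\rho n\sqrt{\frac\rho{\log k}}.$$
Let $X\sim P$ be independent of the sample, and put $\ell_\star=(\min_j\ell_{t_j}(X))_+$. By Proposition 1, it suffices to show that
$$\mathbb E[\mathbf 1_B(X)\ell_\star]\lesssim\frac\rho n+\frac Vk+\frac{\rho^3}{n^2k\log^2k}.\tag{12}$$

**Step 2: comparison with the full average.** Let $J=\{3h+1,\dots,4h\}$. For $j\in J$, the block $I_j=(t_{j-1},t_j]$ lies in the range of Eq. (4). Every $t\in I_j$ satisfies
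$$a_t\le\frac1b\sum_{r\in I_j}a_r+\sum_{r\in I_j}|a_r-a_{r-1}|.$$
Fix an offset $\sigma\in\{0,\dots,b-1\}$ and average this inequality at $t=t_j-\sigma$ over $j\in J$. Eqs. (1), (3) and (4), together with $\sum_r\mathbb EK_r\le\rho$, give
$$\bar G_\sigma:=\frac1h\sum_{j\in J}G_{t_j-\sigma}\lesssim\frac\rho n+\frac Vk+\frac1h\sum_{j\in J}\mathbb E[\beta K_{t_j-\sigma}].\tag{13}$$
If $n\ge\rho^2$, the last term is $O(\rho/n)$ by Eq. (10). Since $\mathbb E[\mathbf 1_B(X)\ell_\star]\le\bar G_0$, Eq. (12) follows. We may therefore assume $n<\rho^2$.

**Step 3: choice of an offset.** By Lemma 1,
$$\mathbb E\Big[\beta\sum_{t=s}^nK_t\Big]\le\mathbb E[\beta Z]\le\rho\,\mathbb E\beta+\|\beta\|_2\|Z-\rho\|_2\lesssim\rho\,\mathbb E\beta+\frac\rho n.$$
Average Eq. (13) over $0\le\sigma<w$, where $w=\min\{b,\lceil n\log k/(16\rho)\rceil\}$. The times $t_j-\sigma$ are all distinct, and
$$\frac1{hw}\le\min\left\{1,\ \frac{28}n+\frac{112\rho}{nk\log k}\right\}.$$
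Using $\mathbb E\beta\le1$ and $\mathbb E\beta\lesssim\rho/(n\log k)$, we find a deterministic offset $\sigma<b$ with $\sigma\le n\log k/(16\rho)$ and
$$\bar G_\sigma\lesssim\frac\rho n+\frac Vk+\frac{\rho^3}{n^2k\log^2k}.\tag{14}$$

**Step 4: transfer to the checkpoints.** Let $E_j$ be the event $D(X^{t_j-\sigma},X)>4\rho/n$. The argument of $D$ is an i.i.d. sample of size at least $n/2$, so Lemma 1(ii) gives $\Pr(E_j)\le e^{-\rho}$.

Fix $u\ge0$, and condition on $(X^{t_{3h}},X)$. Call $j\in J$ *eligible* if $E_j$ fails and $\ell_{t_j-\sigma}(X)\le u$. Call it *successful* if $\ell_{t_j}(X)\le u+\log(32k)$. Eligibility is known at time $t_j-\sigma>t_{j-1}$. By Lemma 4, an eligible index is then successful with conditional probability at least $\delta=1/(8\sqrt k)$.

It follows that the running product of $\mathbf 1\{j\text{ is not successful}\}/(1-\delta)$ over eligible indices is a supermartingale. So the probability that at least $h/2$ indices are eligible and none is successful is at most $e^{-\delta h/2}$. Markov's inequality for the number of ineligible indices now gives, still conditionally,
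$$\Pr\big(\ell_\star>u+\log(32k)\big)\le e^{-\delta h/2}+\frac2h\sum_{j\in J}\Big(\Pr(\ell_{t_j-\sigma}(X)>u)+\Pr(E_j)\Big).$$

The variable $v=(\ell_{t_{3h}}(X))_+$ is fixed by the conditioning, and $\ell_\star\le v\le Z$. Integrate over $u\in[0,v]$, multiply by $\mathbf 1_B(X)$, and take expectations:
$$\mathbb E[\mathbf 1_B(X)\ell_\star]\le\mathbb E\beta\,\log(32k)+e^{-\delta h/2}G_{t_{3h}}+2\bar G_\sigma+2\|Z\|_2e^{-\rho/2}.$$
Each of the four terms is within the bound of Eq. (12):

- The first is $O(\rho/n)$ by Proposition 1.
- The second is controlled by Eq. (11), because $e^{-\delta h/2}\le e^{-\sqrt k/112}\lesssim1/(k\log^2k)$.
- The third is controlled by Eq. (14).
- The fourth is $O(\rho e^{-\rho/2})=O(1/\rho)$, which is $O(\rho/n)$ because $n<\rho^2$. ∎

## Appendix C. Proof of the Lower Bound

### C.1 Proof of Theorem 2

**Dictionaries of sets.** Fix a distribution $p$ on a finite set $\mathcal X_0$. To each member $S$ of a list of subsets of $\mathcal X_0$, associate the distribution that equals $p$ on $S$ and puts its remaining mass on a new symbol used by no other member. Our lists contain $\mathcal X_0$ exactly once, which gives $p$ itself. All other members have $P(S)<1$, so the distributions are distinct. We pad each list to length $M$ with empty sets.

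Let $W(x^t)$ count the members that contain $x_1,\dots,x_t$. Under the uniform prior, for $p(x)>0$,
$$\frac{q_t(x)}{p(x)}=\frac{W(X^t,x)}{W(X^t)}\le1.\tag{15}$$
So for any convex combination $q$ of predictives, every term of $\sum_xp(x)\log(p(x)/q(x))$ is nonnegative. It suffices to obtain each of the three terms of the theorem with a separate dictionary.

**The first term.** Let $m=\lfloor\rho\rfloor$, $\mathcal X_0=\{0,\dots,m\}$, and $p(y)=1/(2n)$ for $y\ge1$. List all $2^m\le M$ sets that contain $0$. Each $y\ge1$ is absent from $X^n$ with probability at least $1/2$. In that case $q_t(y)\le p(y)/2$ for all $t\le n$. The expected infimum is therefore at least $m\log2/(4n)\gtrsim\rho/n$.

If $k>\rho$, or if $\rho$ is below a universal constant, the other two terms are $O(\rho/n)$. We may thus assume that $k\le\rho$ and that $\rho$ is large.

**A common construction.** The parameters, to be chosen below, are:

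- positive integers $m\le\rho$, $N\ge2m$, and $I$;
- reals $\lambda\in(0,1]$, $\varepsilon\ge0$, and $w\ge1$;
- levels $c_1\le\dots\le c_I$ and centers $z_1,\dots,z_k$.

Let $\mathcal X_0$ be the disjoint union of $[N]=\{1,\dots,N\}$ and $\{0,1\}^I$. Each *rare symbol* $y\in[N]$ has probability $m/(8nN)$. With the remaining probability, the observation is a string of independent bits, each equal to 1 with probability $e^{-\varepsilon}$. Put
$$\gamma=\frac\rho{16kw},\qquad \Psi(u)=\gamma\sum_{j=1}^k\min\{(u-z_j+w)_+,\,4w\}.$$
The function $\Psi$ is nondecreasing and takes values in $[0,\rho/4]$. Its slope is at least $\gamma$ on each interval $[z_j-w,z_j+3w]$.

We aim for a lower bound of order $m\gamma/n$. If $\gamma<4$, the first term already provides it. So assume $\gamma\ge4$.

For $A\subseteq[N]$ with $|A|\le m$ and for $i\in[I]$, let $S(A,i)$ consist of $A$ and all strings whose $i$th bit is 1. Define
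$$\omega(A,i)=\lambda^{|A|}\,i^{-2}\,e^{-\Psi(|A|+c_i)},\qquad \omega_0=\lambda^mI^{-2}e^{-\rho/4-\gamma}.$$
Note that $\omega(A,i)/\omega_0\ge e^\gamma$. List $\mathcal X_0$ once, and list $S(A,i)$ exactly $\lceil\omega(A,i)/\omega_0\rceil$ times. Rounding increases each multiplicity by a factor of at most 2. Since $\sum_{A,i}\omega(A,i)\le2e^{\lambda N}$ and $\gamma\le\rho/32$, the list has at most $M$ members provided that
$$\log5+\lambda N+m\log(1/\lambda)+2\log I+9\rho/32\le\rho.\tag{16}$$

Let $A_t$ be the set of rare symbols in $X^t$. Call $i$ *alive* at time $t$ if every string in $X^t$ has $i$th bit 1. Let $i_t$ be the least alive index, and put
$$\Lambda_t=|A_t|+c_{i_t},\qquad \Gamma_t=i_t^2\sum_{i\text{ alive at }t}i^{-2}.$$
Let $\mathcal E$ be the event that $|A_n|<m$ and that, for every $j$, the index $i_{\tau_j}$ exists and satisfies
$$|\Lambda_{\tau_j}-z_j|\le w,\qquad \lambda N+\log\Gamma_{\tau_j}\le\gamma w.\tag{17}$$

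*Claim.* On $\mathcal E$, every rare symbol $y\notin A_n$ satisfies $q_{\tau_j}(y)\le5e^{-\gamma}p(y)$ for all $j$.

Fix $t=\tau_j$. The denominator in Eq. (15) is at least $\omega(A_t,i_t)/\omega_0\ge e^\gamma$. By Eq. (17), $\Psi$ has slope at least $\gamma$ on $[\Lambda_t,\Lambda_t+2w]$. The numerator counts $\mathcal X_0$ and the copies of those $S(A,i)$ with $A\supseteq A_t\cup\{y\}$ and $i$ alive. We split it into three parts.

1. The member $\mathcal X_0$ contributes at most $e^{-\gamma}$ to the ratio.

2. Consider the pairs with $|A|+c_i\le\Lambda_t+2w$. They also satisfy $|A|-1+c_i\ge\Lambda_t$, so $\omega(A,i)\le e^{-\gamma}\omega(A\setminus\{y\},i)$. The map $(A,i)\mapsto(A\setminus\{y\},i)$ is injective, and its images are counted in the denominator. After rounding, these pairs contribute at most $2e^{-\gamma}$.

3. The remaining pairs have total weight at most
$$\lambda^{|A_t|}(1+\lambda)^Ne^{-\Psi(\Lambda_t)-2\gamma w}\sum_{i\text{ alive}}i^{-2}\le\omega(A_t,i_t)\,\Gamma_t\,e^{\lambda N-2\gamma w}\le e^{-\gamma}\omega(A_t,i_t).$$
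They also contribute at most $2e^{-\gamma}$.

This proves the claim. On $\mathcal E$, the unseen rare symbols have mass at least $m/(16n)$. Also $\gamma-\log5\ge\gamma/2$. Hence, if Eq. (16) holds and $\Pr(\mathcal E)\ge1/2$,
$$\mathbb E\inf_q\mathrm{KL}(p\|q)\ge\frac{m\gamma}{64n}\asymp\frac\rho n\cdot\frac m{kw}.\tag{18}$$
Markov's inequality always gives $\Pr(|A_n|\ge m)\le1/8$. It remains to choose the parameters.

**The second term.** Take
$$m=\Big\lfloor\frac\rho{48\log k}\Big\rfloor,\quad N=2m,\quad \lambda=\frac1k,\quad I=1,\quad \varepsilon=c_1=0,\quad w=\sqrt m,\quad z_j=\mathbb E|A_{\tau_j}|.$$
Then $i_t=\Gamma_t=1$ and $\lambda N\le\rho/(16k)=\gamma w$. Together with $m\log(1/\lambda)\le\rho/48$, this gives Eq. (16) and the second condition of Eq. (17).

Each rare symbol has mass $a=1/(16n)$. The process $(N-|A_t|)/(1-a)^t$ is therefore a martingale. Its variance at time $n$ is at most
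$$naN(1-a)^{-2n}\le\frac m8\left(\frac{16}{15}\right)^2\le\frac m7.$$
By Kolmogorov's inequality, with probability at least $6/7$ we have $\big||A_t|-\mathbb E|A_t|\big|\le\sqrt m$ for all $t\le n$. Thus $\Pr(\mathcal E)\ge1-\frac18-\frac17>\frac12$. Eq. (18) gives the term $\frac\rho{nk}\sqrt{\rho/\log k}$.

**The third term.** Put $\kappa=32k$, and take
$$m=\Big\lfloor\frac\rho{48\log\rho}\Big\rfloor,\qquad N=2m^2,\qquad \lambda=\frac1N,\qquad \varepsilon=\frac\rho{16n},$$
$$I=\lceil\kappa e^{\rho/16}\rceil,\qquad c_i=\frac{\log i}\varepsilon,\qquad w=\frac{\log\kappa}\varepsilon,\qquad z_j=\tau_j.$$
Here $\lambda N=1$, $m\log(1/\lambda)\le\rho/24$, and $2\log I\le\rho/8+2\log(64\rho)$. So Eq. (16) holds for large $\rho$. Since $n\ge\rho$, we also have $w\ge16\log\kappa$.

Some rare symbol occurs twice with probability at most $(m/8)^2/(2N)=1/256$. Condition on the positions and values of the rare symbols, and suppose that none is repeated. At time $t=\tau_j$, the sample contains $r=t-|A_t|$ strings. The indices are then alive independently, each with probability $\zeta=e^{-\varepsilon r}$, and $\kappa/\zeta\le I$. Each of the following events has probability at most $1/\kappa$:

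- Some index below $1/(\kappa\zeta)$ is alive. This is a union bound.
- No index up to $\kappa/\zeta$ is alive. This has probability $(1-\zeta)^{\lfloor\kappa/\zeta\rfloor}\le e^{1-\kappa}$.
- The sum of $i^{-2}$ over alive indices $i\ge1/(\kappa\zeta)$ exceeds $2\kappa^2\zeta^2$. The mean of this sum is at most $2\kappa\zeta^2$, because $\sum_{i\ge x}i^{-2}\le2/x$ for $x>0$.

Outside these events, $|c_{i_t}-r|\le w$, so $|\Lambda_t-t|\le w$. Moreover $\Gamma_t\le2\kappa^4$, so
$$\lambda N+\log\Gamma_t\le5\log\kappa\le\gamma w.$$
A union bound over the checkpoints gives $\Pr(\mathcal E)\ge1-\frac18-\frac1{256}-\frac3{32}>\frac12$. Eq. (18) now gives the term $\frac\rho n\cdot\frac{\rho^2}{nk\log k\log\rho}$. ∎

### C.2 Proof of Corollaries 1 and 2

If $n\ge\rho^{3/2}$, the last term in Theorem 1 is at most a constant times the second. Together with Theorem 2, this proves Corollary 1.

For Corollary 2, let $k=\lceil k^\star\rceil$. Then $k\ge2$ and $\log k\ge\frac14\log\rho$. If $k\le n/2$, Theorem 1 gives risk $O(\rho/n)$. Otherwise the progressive mixture rule uses $n+1\le2k$ predictives and has risk at most $\rho/(n+1)$.

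For the converse, we show that $\mathcal R_k(M,n)\gtrsim(\rho/n)\,k^\star/k$ for every $k\ge1$. For $2\le k\le\rho$, this follows from Theorem 2 and $\log k\le\log\rho$. For $k>\rho$, it follows from the first term of Theorem 2, because $k^\star\lesssim\rho$. For $k=1$, use $\mathcal R_1\ge\mathcal R_2$. ∎
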